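# Fejér potentials for semi-algebraic and subanalytic problems: forward-backward splitting with summable errors near minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a local substitute for the subgradient inequality of convex analysis. It holds for lower semicontinuous functions that are tame (globally subanalytic on each ball), for bounded subgradients taken at points of nearby value. The vector $x-z$ is replaced by a Lipschitz field which is a gradient in the Bregman geometry of any prescribed tame, strongly convex kernel with Lipschitz gradient. This restores the quasi-Fejér argument without convexity.

We apply it to forward-backward splitting with a constant step below $1/L$, for a sum $g+h$ bounded from below, where $g,h$ are tame and possibly nonconvex and $\nabla h$ is $L$-Lipschitz. Under merely summable absolute errors, a sequence converges as soon as one of its cluster points is a local minimizer. The same holds almost surely for unbiased gradient noise with summable variances. Near a global minimizer and for a small total error, the convex error bounds hold up to a constant factor. An example shows that summable errors can destroy the convergence of a variable metric gradient method, even at global minimizers of a $C^2$ semi-algebraic function.

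**2020 Mathematics Subject Classification:** 32B20, 49J52, 65K10, 90C26.

**Keywords:** Nonconvex nonsmooth optimization, tame optimization, Fejér monotonicity, summable errors, forward-backward splitting, Bregman distance, preparation theorem.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. Attouch, Bolte and Svaiter [1] studied sequences such that

$$f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le f(x^k),\qquad \operatorname{dist}(0,\partial f(x^{k+1}))\le b\|x^{k+1}-x^k\|. \tag{1}$$

Under the Kurdyka-Łojasiewicz (KL) inequality and a continuity condition, they proved finite length and convergence. The errors permitted by (1) are *relative*: they must vanish with the step. Rounding, sampled gradients and truncated inner solvers produce *absolute* errors, and a single such error can increase $f$.

For convex problems, absolute errors only need to be summable [18, 7], and their effect is quantified in [20]. The reason is the inequality

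$$\langle v,x-z\rangle\ge f(x)-f(z),\qquad v\in\partial f(x). \tag{2}$$

It makes the distance to each minimizer $z$ a Lyapunov function, so that an error of size $\delta$ costs $O(\delta)$. The starting point of [1] is that this Fejér monotonicity is lost without convexity, and the KL inequality takes its place. But the resulting Lyapunov function, a desingularization of $f$, need not be Lipschitz.

We show that (2) survives locally for semi-algebraic and subanalytic functions, once the distance is slightly deformed. In the simplest case, let $z$ be a local minimizer of a locally Lipschitz semi-algebraic function $f$ and let $\varepsilon>0$. There is a function $W$ with Lipschitz gradient such that, for $x$ near $z$ and $v\in\partial f(x)$,

$$\|\nabla W(x)-(x-z)\|\le\varepsilon\|x-z\|,\qquad \langle v,\nabla W(x)\rangle\ge(1-\varepsilon)\,(f(x)-f(z)).$$

No growth or regularity condition is imposed, and $z$ may be a singular point of a continuum of minimizers. Theorem 2.1 gives this for lower semicontinuous functions and Bregman distances. Forward-backward splitting needs that generality, since it is a Bregman proximal method for the kernel $\frac1{2\gamma}\|\cdot\|^2-h$, which need not be $C^2$.

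Earlier nonconvex results ask more of the errors. Frankel, Garrigos and Peypouquet [10] allow a summable error in the second part of (1) but keep the first part exact. Results that let $f$ increase, such as [13, 4] for flows and [22] for algorithms, impose decay conditions on the errors that are stronger than summability. To our knowledge, convergence under merely summable errors was not known even for the gradient method near a non-isolated minimizer of a polynomial. Inequalities like (2), with the field $x-z$, are *assumed* in the theory of quasar-convex functions [12].

On the geometric side, the closest work is the theory of Lipschitz stratifications [16, 17, 11] and Valette's Lipschitz conic structure theorem [23, Theorem 3.4.1]. These give Lipschitz vector fields and retractions, but not gradient fields. Lai and Song [14] and Chzhen and Schechtman [5] brought Lipschitz stratifications, and projections onto strata, into the analysis of subgradient methods. We borrow from these works the induction on strata, the tubular neighborhoods and the use of the preparation theorem.

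Section 2 states the inequality and deduces an abstract convergence result with absolute errors. Section 3 applies it to forward-backward splitting with a constant step. Summable errors suffice at local minimizers, and the convex bounds hold near global ones. At other critical points we need the further condition $\sum_k k\delta_k^2<\infty$ on the tolerances $\delta_k$. Section 4 shows that the result at minimizers is false for general sequences of type (1). Section 5 proves the inequality.

## 2 An abstract convergence result with absolute errors

### 2.1 Some definitions

We write $\hat\partial f$ and $\partial f$ for the Fréchet and limiting subdifferentials [19]. A point $x$ is *critical* if $0\in\partial f(x)$. Balls $B(z,r)$ are open, and $t^\pm=\max(\pm t,0)$.

*Definable* means globally subanalytic; see [8, 23] for the standard properties. A function is *tame* if its restriction to every closed ball is definable. Semi-algebraic and real-analytic functions are tame, and so are their sums.

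A *kernel* is a tame $C^1$ function $\psi:\mathbb R^n\to\mathbb R$ which is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient, for some $0<\mu\le \ell$. Its Bregman distance is

$$D_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle .$$

### 2.2 Fejér potentials

**Theorem 2.1 (Fejér potential).** *Let $f$ be proper, lower semicontinuous and tame, let $\psi$ be a kernel and let $z\in\operatorname{dom}f$. There is $C\ge1$ with the following property. For every $\varepsilon\in(0,1)$ there are $r>0$ and a $C^1$ function $V$ with $C$-Lipschitz gradient, defined on a ball containing $\nabla\psi(B(z,r))$, such that*

$$W=V\circ\nabla\psi,\qquad \xi=\nabla V\circ\nabla\psi$$

*satisfy, for all $x\in B(z,r)$:*

*(a) $|W(x)-D_\psi(z,x)|\le\varepsilon\|x-z\|^2$ and $\|\xi(x)-(x-z)\|\le\varepsilon\|x-z\|$;*

*(b) if $|f(x)-f(z)|<r$, $v\in\partial f(x)$ and $\|v\|\le1/\varepsilon$, then*

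$$\langle v,\xi(x)\rangle=\theta\,(f(x)-f(z))\quad\text{for some }\theta\in[1-\varepsilon,C].$$

The proof is in Section 5. For $\psi=\frac12\|\cdot\|^2$ one has $\xi=\nabla W$.

**Remark 2.2.** Take $\psi=\frac12\|\cdot\|^2$, $n=2$ and $z=0$.

(a) The field $\xi$ cannot be chosen $C^1$, even for polynomials. For $f=[x_1x_2(x_2-x_1^2)(x_1-x_2^2)]^2$, property (b) forces $\xi$ to be tangent to the four curves of minimizers. Thus $\xi_2(t,0)=0$ and $\xi_2(t,t^2)=2t\xi_1(t,t^2)$. If $\xi$ is $C^1$, this gives $\partial_2\xi_2(0)=2\partial_1\xi_1(0)$. By symmetry $\partial_1\xi_1(0)=2\partial_2\xi_2(0)$. Both derivatives then vanish, against (a).

(b) The theorem follows neither from the KL property nor from o-minimality. Let $f$ be the indicator function of $\{x_2=0\}\cup\{x_1>0,\ x_2=e^{-1/x_1}\}$. A Lipschitz field tangent to both curves has $\xi_1(t,e^{-1/t})=O(t^2)$, against (a).

### 2.3 Convergence and stability

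Fix $f$ and $\psi$ as in Theorem 2.1, a constant $a>0$, steps $\lambda_k\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$ and tolerances $\delta_k\ge0$. We consider sequences in $\operatorname{dom}f$ subject to the following conditions.

**A1.** (*Approximate decrease*.) $f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le f(x^k)+\delta_k^2$.

**A2.** (*Absolute error*.) There is $w^{k+1}\in\partial f(x^{k+1})$ such that

$$e^k:=\lambda_kw^{k+1}+\nabla\psi(x^{k+1})-\nabla\psi(x^k)\quad\text{satisfies}\quad\|e^k\|\le\delta_k .$$

**A3.** (*Continuity*.) Along some subsequence, $x^k\to\bar x$ and $f(x^k)\to f(\bar x)<\infty$.

Given $z\in\operatorname{dom}f$, take $r,W,\xi$ from Theorem 2.1 with $\varepsilon=\min(1/2,\mu/4)$. If $z$ is a local minimizer, shrink $r$ so that $f\ge f(z)$ on $B(z,r)$. On this ball,

$$\tfrac\mu4\|x-z\|^2\le W(x)\le\ell\|x-z\|^2,\qquad\|\xi(x)\|\le2\|x-z\|. \tag{3}$$

Set $f_k=f(x^k)-f(z)$ and $\Delta_k=x^{k+1}-x^k$. Below, $C$ denotes constants that depend only on the fixed data and on $z$.

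**Lemma 2.3.** *Assume A2. If $x^k,x^{k+1}\in B(z,r)$, $|f_{k+1}|<r$ and $\|w^{k+1}\|\le1$, then*

$$W(x^{k+1})+\tfrac12\underline\lambda f_{k+1}^+\le W(x^k)+\langle\xi(x^k),e^k\rangle+C\big(\|\Delta_k\|^2+\delta_k^2+f_{k+1}^-\big). \tag{4}$$

*Proof.* Since $\nabla V$ and $\nabla\psi$ are Lipschitz,

$$W(x^{k+1})-W(x^k)\le\langle\xi(x^{k+1}),e^k-\lambda_kw^{k+1}\rangle+C\|\Delta_k\|^2 .$$

Apply Theorem 2.1(b) to $w^{k+1}$, and use $\|\xi(x^{k+1})-\xi(x^k)\|\le C\|\Delta_k\|$. □

**Lemma 2.4 (Trapping).** *Assume A1, A2, $\sum\delta_k^2<\infty$ and $f_k\to0$. Assume also that the two series*

$$\sum_{k:\,x^k\in B(z,r)}\langle\xi(x^k),e^k\rangle,\qquad\sum_{k:\,x^k\in B(z,r)}f_k^- \tag{5}$$

*converge. Let $K=3\sqrt{\ell/\mu}$ and $0<\rho<r/(2K)$. If $x^k\in B(z,\rho)$ infinitely often, then $x^k\in B(z,K\rho)$ for all large $k$, and $\sum|f_k|<\infty$.*

*Proof.* By A1, $\sum\|\Delta_k\|^2<\infty$, so $w^k\to0$ by A2. Choose $k_0$ with $x^{k_0}\in B(z,\rho)$, so large that $\|\Delta_k\|<r/2$, $\|w^{k+1}\|\le1$ and $|f_{k+1}|<r$ for $k\ge k_0$. By (5), we may also require that the error terms in (4), summed from $k_0$ while the sequence stays in $B(z,r)$, never exceed $\ell\rho^2$.

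If $x^{k_0},\dots,x^k\in B(z,K\rho)$, then $x^{k+1}\in B(z,r)$. Summing (4) and using (3) gives

$$\tfrac\mu4\|x^{k+1}-z\|^2+\tfrac12\underline\lambda\sum_{j=k_0}^{k}f_{j+1}^+\le2\ell\rho^2 .$$

Hence $x^{k+1}\in B(z,K\rho)$, and both claims follow by induction. □

**Theorem 2.5 (Convergence under summable errors).** *Assume A1, A2, A3 and $\sum\delta_k<\infty$. Suppose that $\bar x$ is a local minimizer of $f$, or that $\sum k\delta_k^2<\infty$. Then $x^k\to\bar x$, the point $\bar x$ is critical, and $\sum|f(x^k)-f(\bar x)|<\infty$.*

*Proof.* Take $z=\bar x$. By A1 the sequence $f_k+\sum_{j\ge k}\delta_j^2$ is nonincreasing, and by A3 its limit is $0$. Thus $f_k\to0$ and

$$f_k^-\le\sum_{j\ge k}\delta_j^2. \tag{6}$$

The first series in (5) converges absolutely. The second vanishes if $\bar x$ is a local minimizer, and converges by (6) if $\sum k\delta_k^2<\infty$. Apply Lemma 2.4 with $\rho$ arbitrarily small. Criticality follows from $w^k\to0$ and $f(x^k)\to f(\bar x)$. □

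**Theorem 2.6 (Stability of global minimizers).** *Let $z$ be a global minimizer of $f$. There are $R_0,C>0$ such that, whenever $x^0,\dots,x^N$ satisfy A1, A2 and*

$$R:=\|x^0-z\|+\sqrt{f(x^0)-f(z)}+\sum_{k<N}\delta_k\le R_0,$$

*one has $\max_{k\le N}\|x^k-z\|\le CR$ and $\sum_{k\le N}(f(x^k)-f(z))\le CR^2$.*

*Proof.* By A1, $f_k+a\sum_{j<k}\|\Delta_j\|^2\le R^2$. For small $R_0$ we therefore have $\|\Delta_k\|<r/2$, $\|w^{k+1}\|\le1$ and $0\le f_{k+1}<r$.

Let $M_j=\max_{k\le j}\|x^k-z\|$. If $M_{j-1}<r/2$, then $M_j<r$. Summing (4) gives, for every $i\le j$,

$$\tfrac\mu4\|x^i-z\|^2+\tfrac12\underline\lambda\sum_{k=1}^if_k\le CR^2+2M_jR .$$

It follows that $M_j\le C'R$, with $C'$ independent of $j$. If $C'R_0<r/2$, induction yields both bounds. □

## 3 Inexact forward-backward algorithm

Let $f=g+h$ be bounded from below. Here $g$ is proper, lower semicontinuous and tame, and $h$ is tame and $C^1$ with an $L$-Lipschitz gradient. Neither function is assumed convex, and $g$ need not be continuous on its domain. Fix $\gamma\in(0,1/L)$.

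### 3.1 The algorithm and its convergence

**Algorithm 1.** Take $x^0\in\mathbb R^n$. For $k=0,1,\dots$, let $\|b^k\|\le\delta_k$ and

$$m_k(y)=g(y)+\langle\nabla h(x^k)+b^k,y-x^k\rangle+\frac1{2\gamma}\|y-x^k\|^2 .$$

Find $y^{k+1}$ and $x^{k+1}$ such that

$$m_k(y^{k+1})\le\inf m_k+\delta_k^2,\qquad\|x^{k+1}-y^{k+1}\|\le\delta_k .$$

The three errors model an inexact gradient, a truncated proximal computation and rounding. For $\delta_k=0$ the iteration is $x^{k+1}\in\operatorname{prox}_{\gamma g}(x^k-\gamma\nabla h(x^k))$.

**Theorem 3.1 (Nonconvex forward-backward splitting with absolute errors).** *Let $(x^k)$ be generated by Algorithm 1 with $\sum\delta_k<\infty$. Every cluster point is critical, and the following hold.*

*(i) If some cluster point is a local minimizer of $f$, the whole sequence converges to it.*

*(ii) If $\sum k\delta_k^2<\infty$ and the sequence is bounded, it converges.*

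*(iii) For each global minimizer $z$ there are $R_0,C>0$, independent of the sequence and of $N$, such that $R:=\|x^0-z\|+\sum_{k<N}\delta_k\le R_0$ implies*

$$\max_{k\le N}\|x^k-z\|\le CR,\qquad\frac1N\sum_{k=1}^N\big(f(y^k)-\min f\big)\le\frac{CR^2}{N}.$$

*Proof.* The function $\psi=\frac1{2\gamma}\|\cdot\|^2-h$ is a kernel, with $\mu=1/\gamma-L$ and $\ell=1/\gamma+L$. Moreover

$$m_k(y)+h(x^k)=f(y)+D_\psi(y,x^k)+\langle b^k,y-x^k\rangle. \tag{7}$$

By Young's inequality, every $\delta_k^2$-minimizer $y$ of $m_k$ thus satisfies

$$f(y)+\tfrac\mu4\|y-x^k\|^2\le f(u)+C\big(\|u-x^k\|^2+\delta_k^2\big)\qquad\text{for all }u. \tag{8}$$

Ekeland's principle [9] provides a $\delta_k^2$-minimizer $\hat x^{k+1}$ of $m_k$, within $\delta_k$ of $y^{k+1}$, which minimizes $m_k+\delta_k\|\cdot-\hat x^{k+1}\|$. By (7) and the sum rule, there is $w^{k+1}\in\partial f(\hat x^{k+1})$ with

$$\|w^{k+1}+\nabla\psi(\hat x^{k+1})-\nabla\psi(x^k)\|\le2\delta_k .$$

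We also have $\|\hat x^k-x^k\|\le2\delta_{k-1}$. Combining these facts with (8) for $u=\hat x^k$, we see that $(\hat x^k)_{k\ge1}$ satisfies A1 and A2 with $a=\mu/8$, $\lambda_k=1$ and tolerances $C(\delta_{k-1}+\delta_k)$.

Since $f$ is bounded from below, $\hat x^{k+1}-\hat x^k\to0$ and $w^k\to0$. If $x^{k_j}\to\bar x$, then $\hat x^{k_j+1}\to\bar x$. Lower semicontinuity and (8) with $u=\bar x$ give $f(\hat x^{k_j+1})\to f(\bar x)<\infty$. So every cluster point satisfies A3 and is critical. Theorem 2.5 yields (i) and (ii).

For (iii), inequality (8) with $k=0$ and $u=z$ bounds $\|\hat x^1-z\|^2$, $f(\hat x^1)-f(z)$ and $f(y^1)-f(z)$ by $CR^2$. Apply Theorem 2.6 to $\hat x^1,\dots,\hat x^N$. Finally, (8) gives $f(y^{k+1})\le f(\hat x^k)+C(\delta_{k-1}^2+\delta_k^2)$. □

**Remark 3.2.** (a) Summability cannot be weakened. If $\sum\delta_k=\infty$, Algorithm 1 produces bounded divergent sequences already for $g=h=0$. The extra condition in (ii) holds whenever the summable tolerances are nonincreasing.

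(b) Up to the constant, the value bound in (iii) is the one proved for convex problems in [20].

(c) The exact method is Fejér monotone in a modified distance. Let $z$ be a global minimizer and $\Phi(x)=\min_y\{f(y)+D_\psi(y,x)\}-f(z)$. Then $0\le\Phi\le D_\psi(z,\cdot)$, and an exact step decreases $\Phi$ by at least $\frac\mu2\|\Delta_k\|^2$. By (4), the function $W+(2C/\mu)\Phi$ does not increase along exact steps near $z$. It is comparable to $\|x-z\|^2$.

### 3.2 Random errors

For unbiased errors, square summability is enough.

**Theorem 3.3.** *Let $x^{k+1}\in\operatorname{prox}_{\gamma g}\big(x^k-\gamma(\nabla h(x^k)+b^k)\big)$. Assume that, for some filtration $(\mathcal F_k)$, $x^k$ is $\mathcal F_k$-measurable, $b^k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[b^k\mid\mathcal F_k]=0$ and $\sum\mathbb E\|b^k\|^2<\infty$. Almost surely, if a cluster point of $(x^k)$ is a local minimizer, the sequence converges.*

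*Proof.* By (7) and (8), conditions A1 and A2 hold for $k\ge1$ with $e^k=-b^k$ and $\delta_k=C\|b^k\|$. Almost surely $\sum\delta_k^2<\infty$. As in the preceding proofs, $f(x^k)\to f(\bar x)$ for every cluster point $\bar x$.

Any function on $\mathbb R^n$ has countably many locally minimal values. Fix one of them, let $S$ be the set of local minimizers with that value, and let $j\ge1$. Attach to each $z\in S$ its data $r_z,\xi_z$ and a radius $\rho_z<\min(r_z/(2K),1/j)$. Countably many of the balls $B(z,\rho_z)$ cover $S$.

For each of their centers, the partial sums of the first series in (5) form an $L^2$-bounded martingale, and the second series vanishes. Discard the countable union of null sets on which one of these martingales diverges. If a cluster point lies in $S$, Lemma 2.4 now shows that a tail of the sequence has diameter at most $2K/j$. Since $j$ is arbitrary, the sequence converges. □

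### 3.3 Examples

**Example 3.4 (Gradient projection).** Let $g$ be the indicator function of a nonempty closed semi-algebraic set, and let $h$ be semi-algebraic or analytic, with the standing assumptions above. Suppose that the starting point is close to a global minimizer and that the total error is small. By (iii), the sequence is bounded and its cluster points are minimizers. By (i), it converges. No prox-regularity or growth condition is needed.

**Example 3.5 (Hard thresholding).** For $f(x)=\lambda\|x\|_0+\frac12\|Ax-b\|^2$ with $\lambda>0$, a critical point minimizes the quadratic term on its support, so it is a local minimizer. Hence every bounded sequence of inexact hard thresholding with a constant step $\gamma<\|A\|^{-2}$ and summable errors converges.

## 4 Inexact gradient methods with variable metric

Conditions (1) and the KL inequality cannot yield Theorem 3.1(i).

**Proposition 4.1.** *There are a $C^2$ semi-algebraic function $f:\mathbb R^3\to[0,\infty)$ and a bounded divergent sequence*

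$$x^{k+1}=x^k-A_k\nabla f(x^k)+e^k,\qquad\sum\|e^k\|<\infty,$$

*all of whose cluster points are global minimizers. The matrices $A_k$ are symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$. Every step with $e^k=0$ satisfies (1), with fixed $a,b$.*

*Proof.* Let $(r,\vartheta)$ be the polar coordinates of $(x_1,x_2)$, with $\vartheta\in(-\pi,\pi]$. Let $\zeta:\mathbb R\to[0,1]$ be $C^2$ and semi-algebraic, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Set

$$f=r^6\Big[2+\tan(\vartheta/4)\,\zeta\Big(\frac{1+\cos\vartheta}{r^2}\Big)\Big],$$

with $f=0$ for $r=0$. This function is semi-algebraic and $f\ge r^6$. For $r\le1$ the $i$-th derivatives of the bracket are $O(r^{-2i})$, $i=1,2$. So $f$ is $C^2$ and $\nabla^2f=O(r^2)$.

For large $j$, consider the arc $r=1/j$, $|\vartheta|\le\pi-2/j$. Near it the factor $\zeta$ equals $1$. Thus $\|\nabla f\|=O(j^{-5})$ on the arc, and the angular component of $\nabla f$ is at least $j^{-5}/4$.

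Traverse the arc with $\vartheta$ decreasing, by equal chords of length between $j^{-5}/2$ and $j^{-5}$. At each step also move $x_3$ by the length of the chord, reversing direction whenever $x_3$ leaves $[0,1]$. The step $\Delta$ and the vector $v=-\nabla f(x^k)$ have comparable norms and form a uniformly acute angle. Hence $\Delta=A_kv$ for the uniformly positive definite and bounded matrix

$$A_k=\frac{\Delta\Delta^T}{\langle\Delta,v\rangle}+I-\frac{vv^T}{\|v\|^2}.$$

Since $\nabla^2f=O(j^{-2})$, these steps satisfy (1).

At the end of the $j$-th arc, jump to the beginning of the next one without changing $x_3$. This is a step with $A_k=I$ and $0<\|e^k\|=O(j^{-2})$. The errors are summable while the lengths of the arcs are not. The cluster set is therefore $\{(0,0)\}\times[0,1]$. □

## 5 Construction of Fejér potentials

We construct $\xi(x)$ as the velocity of a path along which small definable quantities do not decrease, up to a small relative error. Such velocities are easy to find point by point. The difficulty is to make them the values of one Lipschitz gradient field.

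### 5.1 Euler paths

A *family* is a finite set of definable real functions on a Euclidean space. Maps enter a family through their components, and sets through their characteristic functions. An expression is given the value $0$ where it is undefined.

A *path at $x$* is a map $c$, defined near $0\in\mathbb R$ and differentiable at $0$, with $c(0)=x$. We write $\dot c=c'(0)$.

**Definition 5.1.** Let $C\ge1$ and $0<\varepsilon<1$. A path $c$ at $x$ is *$(C,\varepsilon)$-Euler* for a family $\mathcal G$ if each $g\in\mathcal G$ satisfies one of the following:

- $g\circ c$ vanishes near $0$;
- $g(x)\ne0$, the *rate* $\rho_c(g)=(g\circ c)'(0)/g(x)$ exists, $|\rho_c(g)|\le C$, and

$$|g(x)|\le1/\varepsilon\ \Rightarrow\ \rho_c(g)\ge-\varepsilon,\qquad|g(x)|\ge\varepsilon\ \Rightarrow\ \rho_c(g)\le\varepsilon .$$

The property persists when $C$ or $\varepsilon$ is increased. Near $0$, such a path stays in every set of the family that contains $x$. Moreover

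$$|(g\circ c)'(0)|\le C|g(x)|,\qquad |(g\circ c)'(0)|\le(B+C)\varepsilon\quad\text{if }|g(x)|\le B\le1/\varepsilon. \tag{9}$$

When the data depend on a small parameter, *Euler* means $(O(1),o(1))$-Euler, uniformly in the base point.

We use the preparation theorem of Parusiński [17] and Lion and Rolin [15], in the form stated in [6, Theorem 2.4].

**Theorem 5.2 (Preparation).** *Given a family $\mathcal G$ on $\mathbb R^m\times\mathbb R$, this space has a finite partition into definable cylinders of two kinds.*

*A thin cylinder is the graph $t=\beta(y)$ of an analytic function over a definable base. On it, each $g\in\mathcal G$ is an analytic function of $y$.*

*A fat cylinder is a band $\beta_1(y)<t<\beta_2(y)$ over a definable base, with $\beta_i$ analytic or infinite. It has an analytic center $\theta(y)$ whose graph is disjoint from it, and either $\theta\equiv0$ or $1/2\le t/\theta(y)\le2$ on the cylinder. On it, each $g\in\mathcal G$ has the form*

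$$g=m_0\,U(m_1,\dots,m_l),\qquad m_i=a_i(y)\,|t-\theta(y)|^{q_i},\quad q_i\in\mathbb Q .$$

*The $a_i$ are analytic, $(m_1,\dots,m_l)$ is bounded, and $U$ is analytic and nowhere zero on the closure of its image. All these functions of $y$ are definable.*

For $t,a>0$ and $s,\sigma\in\mathbb R$, we say that $(t,s)$ is *$\eta$-compatible* with $(a,\sigma)$ if

$$t\le a/\eta\ \Rightarrow\ s\ge\sigma-\eta,\qquad t\ge\eta a\ \Rightarrow\ s\le\sigma+\eta .$$

If a path is $(C,\delta)$-Euler for some positive functions and their quotients, their pairs (value, rate) are pairwise $\delta$-compatible.

**Lemma 5.3 (Interpolation).** *Let $0<\eta<1$ and $\delta\le\eta e^{-2C/\eta^2}$. Let $(a_i,\sigma_i)$ be finitely many pairwise $\delta$-compatible pairs with $|\sigma_i|\le C$. For $t>0$ set*

$$s=\max\Big\{-C,\ \max_i\big[\sigma_i-\eta^2\log^+(t/a_i)\big]\Big\}. \tag{10}$$

*Then $|s|\le C$, and $(t,s)$ is $\eta$-compatible with every $(a_j,\sigma_j)$.*

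*Proof.* If $t\le a_j/\eta$, then $s\ge\sigma_j-\eta^2\log(1/\eta)\ge\sigma_j-\eta$. Now let $t\ge\eta a_j$. If $a_i\ge\delta a_j$, then $\sigma_i\le\sigma_j+\delta$. Otherwise $t/a_i\ge\eta/\delta$, and the $i$-th bracket is at most $-C\le\sigma_j$. Hence $s\le\sigma_j+\eta$. □

**Lemma 5.4 (Lifting).** *Let $\mathcal G$ be a family on $\mathbb R^m\times\mathbb R$. There are a family $\mathcal G'$ on $\mathbb R^m$ and a subfamily $\mathcal A$ of positive functions with the following property. For every $C'$ there is $C$, and for every $\varepsilon$ there is $\delta$, such that if $c$ is $(C',\delta)$-Euler for $\mathcal G'$ at $y$, then:*

*(a) for each $t\in\mathbb R$ there is a path $b$ at $t$ such that $(c,b)$ is $(C,\varepsilon)$-Euler for $\mathcal G$;*

*(b) if $t>0$, $|s|\le C'$, and $(t,s)$ is $\delta$-compatible with $(a(y),\rho_c(a))$ for all $a\in\mathcal A$, one can also require $|\dot b/t-s|\le\varepsilon$.*

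*Proof.* Apply Theorem 5.2. Let $\mathcal A$ consist of the constant $1$, the functions $|\beta|$ of the thin cylinders, the functions $|\theta|$, and the functions $\hat a_i=|a_i|^{-1/q_i}$ for $q_i\ne0$. Each is redefined as $1$ where it is zero or undefined. Let $\mathcal G'$ consist of $\mathcal A$, its quotients, the bases of the cylinders, and all functions of $y$ appearing in the preparation. We let $\delta\to0$.

The path $c$ stays in the base of the cylinder containing $(y,t)$. If this cylinder is thin, take $b=\beta\circ c$. Then (a) is clear, and (b) holds because $t=|\beta(y)|$ forces $|s-\rho_c(\beta)|\le\delta$.

If the cylinder is fat, let $w=|t-\theta(y)|$. Lemma 5.3 gives $|\sigma|\le C'$ such that $(w,\sigma)$ is $o(1)$-compatible with all pairs $(a(y),\rho_c(a))$. In case (b) with $\theta\equiv0$, we take $\sigma=s$ instead. Set

$$b(\tau)=\theta(c(\tau))+(t-\theta(y))e^{\sigma\tau}.$$

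The path $(c,b)$ stays in the cylinder, and it is Euler for each $m_i$. Indeed, either $m_i$ vanishes along it, or $q_i=0$, or $|m_i|=(w/\hat a_i)^{q_i}$ and $m_i$ has rate $q_i(\sigma-\rho_c(\hat a_i))$. By (9), the bounded functions $m_1,\dots,m_l$ have derivatives $o(1)$. So $g$ is comparable to $m_0$ and has the same rate up to $o(1)$. This proves (a), and (b) when $\theta\equiv0$.

In the remaining case of (b), $t/\theta=1\pm w/\theta\in[1/2,2]$. The path is Euler for the bounded function $w/\theta$, whose derivative is therefore $o(1)$. Hence $\dot b/t=\rho_c(\theta)+o(1)$, while compatibility gives $|s-\rho_c(\theta)|\le\delta$. □

**Corollary 5.5.** *(a) Lemma 5.4(a) holds for families on $\mathbb R^m\times\mathbb R^l$.*

*(b) Let $\phi$ be a definable function and $\mathcal G$ a family on $\mathbb R^m$. There is $C$ such that, for every $\varepsilon$ and all $x$ with $|\phi(x)|$ nonzero and small enough, some $(C,\varepsilon)$-Euler path for $\mathcal G$ at $x$ satisfies $\phi(c(\tau))=\phi(x)e^\tau$.*

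*Proof.* For (a), lift one coordinate at a time. For (b), apply (a) on $\mathbb R\times\mathbb R^m$ to $\mathcal G$ and the set $\{(\phi(x),x)\}$. This gives a family on $\mathbb R$. By Puiseux expansion, on each side of $0$ each of its members $g$ either vanishes near $0$ or satisfies $g(t)\sim\alpha|t|^q$ and $tg'(t)/g(t)\to q$. So there is $C'$ such that, for every $\delta$, the path $\tau\mapsto te^\tau$ is $(C',\delta)$-Euler for all small $t\neq0$. Lift this path. □

We also need a known derivative estimate (compare [17, 11]).

**Lemma 5.6.** *For a family on $\mathbb R^k$, $k\ge1$, there is a nonempty closed definable set $Z'$ of dimension less than $k$, off which every member $g$ is analytic and satisfies $\|\nabla g\|\le C|g|/\operatorname{dist}(\cdot,Z')$.*

*Proof.* Prepare the family with respect to each coordinate $t$ in turn. Put into $Z'$ the origin, the boundaries of the cylinders and the closures of the graphs of the centers. A point outside $Z'$ is interior to a fat cylinder, and there $|\partial_tg|\le C|g|/|t-\theta(y)|\le C|g|/\operatorname{dist}(\cdot,Z')$. □

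By Gronwall's lemma, if such a $g$ vanishes at a point outside $Z'$, it vanishes near that point.

### 5.2 Gradient fields made of Euler velocities

Let $J$ be a symmetric orthogonal matrix on $\mathbb R^N$, and write $[x,y]=\langle Jx,y\rangle$. This form may be indefinite. Let $\Lambda\ni0$ be a closed definable set of dimension less than $N$ such that, for some $\mu_0>0$,

$$[x-y,x-y]\ge\mu_0\|x-y\|^2\qquad\text{for all }x,y\in\Lambda. \tag{11}$$

**Proposition 5.7.** *Every closed definable set $Y$ with $0\in Y\subset\Lambda$ has the following property $P(Y)$. For each family $\mathcal G$ on $\mathbb R^N$ there is $C$ such that, for each $\varepsilon\in(0,1)$, there are $r>0$ and a $C^1$ function $H$ on $B(0,r)$, with $H(0)=0$, for which $F=J\nabla H$ satisfies:*

*(i) $F$ is $C$-Lipschitz and $\|F(x)-x\|\le\varepsilon\|x\|$;*

*(ii) at each $x\in B(0,r)$ there is a $(C,\varepsilon)$-Euler path $c_x$ for $\mathcal G$ with $\|\dot c_x-F(x)\|\le\varepsilon\operatorname{dist}(x,Y)$.*

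*Proof.* Suppose first that $Y$ is finite, so that $\operatorname{dist}(x,Y)=\|x\|$ near $0$. Take $H=\frac12[x,x]$, for which $F(x)=x$. Apply Corollary 5.5(b) with $\phi=\|\cdot\|$, after adding $x/\|x\|$ to the family. By (9), the resulting path has velocity $x+O(\varepsilon\|x\|)$. At $0$ use the constant path.

A *$k$-sheet* is, up to a permutation of the coordinates, the graph of a definable analytic map with bounded derivative on an open subset of $\mathbb R^k$. A definable set of dimension $k$ is a finite union of $k$-sheets and a set of smaller dimension. To see this, partition its regular part according to the largest Plücker coordinate of the tangent plane and apply cell decomposition. By induction on $k$, and then on the number of sheets, it suffices to prove the following claim.

*Let $M\subset\Lambda$ be a $k$-sheet, $k\ge1$, and let $Y_0$ be closed and definable with $0\in Y_0\subset\Lambda$. If $P(Y_0\cup Z)$ holds for every closed definable $Z\subset\Lambda$ of dimension less than $k$, then $P(Y_0\cup\overline M)$ holds.*

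Fix $\mathcal G$, and let $M$ be the graph of $\varphi$ over $\Omega\subset\mathbb R^k$.

**Step 1. A tube around $M$.** By (11), each tangent space $T_yM$ is complementary to its $[\cdot,\cdot]$-orthogonal space $N_y$. The corresponding projection $P_y$ onto $T_yM$ has norm at most $1/\mu_0$. By definable choice, let $p(x)$ be a point of $\{y\in M:x-y\in N_y\}$ nearest to $x$, whenever there is one. Put

$$u=x-p(x),\qquad t=\|u\|,\qquad\nu=u/t .$$

On $\mathbb R^N\times\mathbb R\times\mathbb R^N$, consider the family formed by the set $\{(p(x),t(x),x)\}$ and by $\mathcal G$ and $\nu$, evaluated at the last variable. Apply Corollary 5.5(a) and then Lemma 5.4. We obtain families $\mathcal A\subset\mathcal G_0$ on $\mathbb R^N$, and we enlarge $\mathcal G_0$ to contain $\mathcal G$. Differentiating $x=p+t\nu$ along a lifted path, and using (9) for $\nu$, gives:

**(L)** Let $t(x)>0$ and let $c$ be an Euler path for $\mathcal G_0$ at $y=p(x)$. Let $s=O(1)$ be such that $(t(x),s)$ is $o(1)$-compatible with $(a(y),\rho_c(a))$ for all $a\in\mathcal A$. Then some Euler path for $\mathcal G$ at $x$ has velocity $\dot c+su+o(t)$.

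Apply Lemma 5.6 to the functions $g(\cdot,\varphi(\cdot))$, $g\in\mathcal G_0$, and to the first and second derivatives of $\varphi$. Add the boundary of $\Omega$ to the resulting set $Z'$, and define

$$Z=\overline M\cap(Z'\times\mathbb R^{N-k}),\qquad Y=Y_0\cup Z,\qquad d=\operatorname{dist}(\cdot,Y),\qquad d_M=\operatorname{dist}(\cdot,M).$$

Then $\dim Z<k$ and $\overline M\setminus M\subset Z$. The distance to $Y_0\cup\overline M$ is $\min(d,d_M)$.

Let $y=(y',\varphi(y'))\in M\setminus Y$. Lifting to $M$ the segment from $y'$ to a nearest point of $Z'$ shows that $d(y)=O(\operatorname{dist}(y',Z'))$. Consequently

$$\|\nabla(g|_M)\|=O(|g|/d)\quad\text{on }M\setminus Y,\text{ for }g\in\mathcal G_0. \tag{12}$$

Also, over a ball centered at $y'$ whose radius is a fixed multiple of $d(y)$, the set $\overline M$ is the graph of $\varphi$, and $\|D^j\varphi\|=O(d(y)^{1-j})$ for $j=1,2,3$.

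Rescale by $d(y)$ and apply the implicit function theorem to the equations $x-y\in N_y$. Their Jacobian along $M$ is uniformly invertible, by (11). We obtain $\kappa_0>0$ such that, on the open tube $T=\{d_M<\kappa_0d\}$, the map $p$ is analytic, takes values in $M\setminus Y$ and is constant on each segment $[p(x),x]$. On $T$ we have

$$t\asymp d_M,\qquad d\circ p\asymp d,\qquad\|Dp\|=O(1),\qquad\|D^2p\|=O(1/d), \tag{13}$$

and $Dp(y)=P_y$ for $y\in M\setminus Y$. The function $q=\frac12[u,u]$ has gradient $Ju$. Hence $JDp=J-\nabla^2q$ is symmetric.

**Step 2. The induction hypothesis.** Let $\mathcal A^+=\mathcal A\cup\{d\}$. For $a\in\mathcal A^+$, the function $\log(a\circ p)$ is locally $O(1/d)$-Lipschitz on $T$, by (12) and (13).

On $\mathbb R^N\times\mathbb R^N$, consider the family formed by $x-x'$ and the quotients $a(p(x))/a(p(x'))$, $a\in\mathcal A^+$. Let $\mathcal K$ be the family in the variable $x$ that Corollary 5.5(a) associates with it. Let $\mathcal G^+$ consist of

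$$\mathcal G_0,\quad\mathcal K,\quad M,\quad Dp,\quad\nu,\quad t/(d\circ p),$$

together with the functions $a\circ p$, $a\in\mathcal A^+$, and their quotients. Let $C_0$ be the constant that $P(Y)$ gives for $\mathcal G^+$.

For a small parameter $\kappa$, put $\eta=\kappa^2$ and $\delta=\eta e^{-2C_0/\eta^2}$. Take $r,H,F,c_x$ from $P(Y)$ with accuracy $\delta$. From now on $O$ and $o$ refer to $\kappa\to0$ and are uniform in all points. Define

$$U=\{x\in B(0,r/2):d_M(x)<10\kappa d(x)\},\qquad\sigma_a(x)=\rho_{c_x}(a\circ p)\quad\text{for }x\in T\cap B(0,r).$$

For $x\in U$, the closed ball of center $x$ and radius $t(x)=O(\kappa d(x))$ lies in $T\cap B(0,r)$, because $d(x)\le\|x\|$. We need three facts about $x\in U$ and $y=p(x)$.

First,

$$\sigma_a(x')=\sigma_a(x)+o(1)\qquad\text{if }\|x'-x\|\le t(x). \tag{14}$$

To see this, lift $c_x$ to an Euler path $(c_x,c')$ at $(x,x')$. Since $a(p(x))/a(p(x'))\in[1/2,2]$, we have $\rho_{c'}(a\circ p)=\sigma_a(x)+o(1)$. By (9), $\|\dot c'-\dot c_x\|=O(\|x-x'\|)$. With (i) and (ii), this gives $\|\dot c'-\dot c_{x'}\|=O(\kappa d)$. So the rates of $a\circ p$ along $c'$ and $c_{x'}$ differ by $O(\kappa)$, which proves (14).

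Second, let $x'\in[y,x]$. Since $Dp$ is bounded, (9) gives $D^2p(x')[\dot c_{x'},\cdot]=O(\delta)$. Also $\|F(y)-\dot c_{x'}\|=O(\kappa d)$. By (13) and integration along the segment,

$$D^2p(x')[F(y),\cdot]=o(1),\qquad Dp(x)F(y)=P_yF(y)+o(t). \tag{15}$$

Third, $c_y$ stays in $M$, so $\dot c_y\in T_yM$ and

$$\|F(y)-P_yF(y)\|+\|\dot c_y-P_yF(y)\|=O(\delta d). \tag{16}$$

Let $c_y^*$ be a smooth path in $M$ at $y$ with velocity $P_yF(y)$. By (12), the rates of the members of $\mathcal G_0$ along $c_y^*$ and $c_y$ differ by $O(\delta)$. Thus $c_y^*$ is Euler for $\mathcal G_0$. By (14), $\rho_{c_y^*}(a)=\sigma_a(x)+o(1)$ for $a\in\mathcal A$.

**Step 3. A new potential in the tube.** For $x\in(T\cap B(0,r))\setminus M$, define $s(x)$ by (10), using $C_0$, $t(x)$ and the pairs $(a(p(x)),\sigma_a(x))$, $a\in\mathcal A^+$. By (13) and (14),

$$s(x')=s(x)+o(1)\qquad\text{if }x\in U\setminus M\text{ and }\|x'-x\|\le d_M(x)/10 .$$

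Let $(\chi_j)$ be a Whitney partition of unity on $\mathbb R^N\setminus\overline M$ [21, Chapter VI]. We take the diameter of each support to be at most $d_M/10$ at each of its points, and $\sum_j\|D^i\chi_j\|=O(d_M^{-i})$ for $i=1,2$. Pick $x_j\in\operatorname{supp}\chi_j$ and set $\tilde s=\sum_js(x_j)\chi_j$ on $U\setminus M$. Then $\tilde s=s+o(1)$ and $D^i\tilde s=o(d_M^{-i})$.

On $U$ define

$$H^*=H\circ p+\tilde s\,q,$$

where the second term is $0$ on $M$. The symmetry of $JDp$ and (15) give, with $y=p(x)$,

$$F^*(x):=J\nabla H^*(x)=Dp(x)F(y)+\tilde su+qJ\nabla\tilde s=P_yF(y)+s(x)u+o(t). \tag{17}$$

On $M$ this reads $F^*(y)=P_yF(y)$.

The map $F^*$ is locally $O(1)$-Lipschitz. For the term $Dp(x)F(p(x))$, this follows from (13) and (15). The remaining terms are $O(t)$ and have derivative $O(1)$ off $M$. For them we use an elementary fact:

**(E)** A continuous map on a ball which vanishes on a closed set, and is locally $C$-Lipschitz off that set, is $C$-Lipschitz.

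By Lemma 5.3 and Step 2, statement (L) applies to $c_y^*$ and $s(x)$. In view of (17),

$$\text{at each }x\in U,\text{ some Euler path for }\mathcal G\text{ has velocity }F^*(x)+o(d_M(x)). \tag{18}$$

For $x\in M$ this path is $c_x^*$, and there is no error term.

**Step 4. Comparison with $H$.** Let $x\in U$, $y=p(x)$ and $x_\lambda=y+\lambda u$. Then

$$H(x)-H(y)=\int_0^1[F(x_\lambda),u]\,d\lambda. \tag{19}$$

By (16) the integrand is $O((\delta d+t)t)$. Together with (17), this gives

$$H^*-H=O(\kappa^2d^2),\qquad F^*-F=O(\kappa d)\qquad\text{on }U. \tag{20}$$

Now suppose that $\kappa d/4\le d_M\le4\kappa d$ at $x$, and let $\lambda\in[\kappa,1]$. At $x_\lambda$ the function $t/(d\circ p)$ lies in $[\delta,1/\delta]$. Hence the rate of $t$ along $c_{x_\lambda}$ is $\sigma_d(x_\lambda)+O(\delta)$, which equals $\sigma_d(x)+o(1)$ by (14).

Differentiate the decomposition $p+t\nu$ along $c_{x_\lambda}$. The velocity of $p$ is tangent to $M$ at $y$, and that of $\nu$ is $O(\delta)$. Since $\delta d=o(t)$, we get

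$$[F(x_\lambda),u]=\lambda\,\sigma_d(x)[u,u]+o(t^2).$$

The interval $[0,\kappa]$ contributes $O(\kappa t^2)$ to (19). Therefore $H(x)-H(y)=\sigma_d(x)q(x)+o(t^2)$.

On the other hand, $t(x)/d(y)\asymp\kappa$ lies in $[\eta,1/\eta]$, so Lemma 5.3 gives $|s(x)-\sigma_d(x)|\le\eta$. Thus $H^*-H=o(d_M^2)$ at all such points $x$.

If a function has an $O(1)$-Lipschitz gradient on $B(x,R)$ and is $o(R^2)$ there, Taylor's formula shows that its gradient at $x$ is $o(R)$. Taking $R=d_M(x)/10$, we conclude that

$$H^*-H=o(d_M^2),\quad F^*-F=o(d_M)\qquad\text{on }U\cap B(0,r/4)\cap\{\kappa d/2\le d_M\le2\kappa d\}. \tag{21}$$

**Step 5. Gluing.** Let $\chi$ be the sum of those $\chi_j$ for which $d_M(x_j)\le\kappa d(x_j)$, extended by $1$ on $M\setminus Y$. Off $Y$ this function is smooth. It equals $1$ where $d_M\le\kappa d/2$ and $0$ where $d_M\ge2\kappa d$, and $D^i\chi=O(d_M^{-i})$ in between. On $B(0,r/4)$ set

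$$\widetilde H=H+\chi\,(H^*-H)\ \text{ on }U,\qquad\widetilde H=H\ \text{ elsewhere}.$$

Off $Y$, the field $\widetilde F=J\nabla\widetilde H$ is locally $O(1)$-Lipschitz and satisfies $\widetilde F-F=O(\kappa d)$, by (20) and (21). Since also $\widetilde H-H=O(\kappa^2d^2)$, the function $\widetilde H$ is $C^1$, with $\widetilde F=F$ on $Y$. By (E), $\widetilde F$ is $O(1)$-Lipschitz. As $d\le\|x\|$, we have $\widetilde F(x)-x=o(\|x\|)$. This is (i).

For (ii), we need an Euler path whose velocity is $\widetilde F(x)+o(\min(d,d_M))$.

- If $x\in Y$ or $d_M\ge2\kappa d$, use $c_x$. The error is at most $\delta d\le(\delta/\kappa)\min(d,d_M)$.
- If $\kappa d/2\le d_M<2\kappa d$, use $c_x$ and (21).
- If $d_M<\kappa d/2$, use (18).

The $O(1)$ constants do not depend on $\kappa$. Taking $\kappa$ small proves $P(Y_0\cup\overline M)$. □

### 5.3 Proof of Theorem 2.1

After a translation and the subtraction of an affine function from $\psi$, we may assume that $z=0$, $f(0)=0$, $\psi(0)=0$ and $\nabla\psi(0)=0$. Replace $f$ by $+\infty$ outside the closed unit ball, so that it is definable. Let $\phi$ equal $f$ on $\operatorname{dom}f$ and $0$ elsewhere.

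Suppose that $v\in\hat\partial f(x)$ and that $c$ is a path at $x$ along which $f$ is finite and differentiable at $0$. The definition of $\hat\partial f$, used for both signs of $\tau$, gives

$$\langle v,\dot c\rangle=(f\circ c)'(0). \tag{22}$$

Apply Corollary 5.5(b) to $\phi$ and the coordinate functions, with a fixed accuracy. By (9) and (22), there are $K_0,r_0>0$ such that

$$|f(x)|\le K_0\|v\|\,\|x\|\qquad\text{if }|f(x)|<r_0\text{ and }v\in\hat\partial f(x). \tag{23}$$

This is a nonsmooth form of the Bochnak-Łojasiewicz inequality [2].

*The potential.* On $\mathbb R^n\times\mathbb R^n$, let $J(x,x^*)=(x^*,x)$ and

$$\Lambda=\{(x,\nabla\psi(x)):\|x\|\le1\}.$$

Since $\nabla\psi$ is strongly monotone and Lipschitz, (11) holds. Apply $P(\Lambda)$ to the family formed by $\Lambda$, $\operatorname{dom}f\times\mathbb R^n$, $\phi(x)$ and $\phi(x)/\|x\|$, with an accuracy $\varepsilon'$ to be chosen. Write $F=(F_1,F_2)$, so that $\nabla H=(F_2,F_1)$.

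The map $\nabla\psi$ is a bi-Lipschitz homeomorphism whose inverse is $\nabla\psi^*$, where $\psi^*$ is the conjugate of $\psi$. Near $0$ define

$$V(x^*)=\tfrac12H(\nabla\psi^*(x^*),x^*),\qquad\xi(x)=F_1(x,\nabla\psi(x)).$$

At each point of $\Lambda$ near $0$, the vector $F$ is exactly the velocity of a path in $\Lambda$. Wherever the Hessian $G=\nabla^2\psi(x)$ exists, it follows that $F_2=GF_1$, and hence

$$\nabla V(\nabla\psi(x))=\tfrac12(G^{-1}F_2+F_1)=\xi(x).$$

So the Lipschitz function $V$ has gradient $\xi\circ\nabla\psi^*$ almost everywhere. This map is Lipschitz, with a constant independent of $\varepsilon'$. Therefore $V$ is $C^1$ and the identity holds everywhere near $0$.

*Property (a).* By Proposition 5.7(i), $\xi(x)=x+O(\varepsilon'\|x\|)$. Integrating along rays gives $V(x^*)=\psi^*(x^*)+O(\varepsilon'\|x^*\|^2)$. Since $\psi^*(\nabla\psi(x))=D_\psi(0,x)$, property (a) holds for small $\varepsilon'$.

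*Property (b).* Choose $\varepsilon'\le\varepsilon/(2K_0)$ and then $r\le r_0$ small. Let $x\in B(0,r)$, $|f(x)|<r$ and $v\in\hat\partial f(x)$ with $\|v\|\le2/\varepsilon$. Let $c$ be the first component of the Euler path at $(x,\nabla\psi(x))$, so that $\dot c=\xi(x)$.

If $f(x)=0$, then $f\circ c$ vanishes near $0$, and (22) gives $\langle v,\xi(x)\rangle=0$. Otherwise (22) gives $\langle v,\xi(x)\rangle=\theta f(x)$ with $\theta=\rho_c(\phi)\le C$. By (23), $|f(x)|/\|x\|\le1/\varepsilon'$. The Euler property for $\phi(x)/\|x\|$ then yields

$$\theta\ge\frac{\langle\xi(x),x\rangle}{\|x\|^2}-\varepsilon'\ge1-O(\varepsilon')\ge1-\varepsilon$$

for small $\varepsilon'$.

Finally, a limiting subgradient of norm at most $1/\varepsilon$ is a limit of such Fréchet subgradients, with convergence of the points and of the values. Since $\xi$ is continuous and $[1-\varepsilon,C]$ is compact, (b) follows. □

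## 6 Conclusion

Near a minimizer, a tame function has a Lyapunov function that can replace the squared distance of convex analysis. It can be adapted to the geometry of the algorithm, and it gives nonconvex forward-backward splitting the error tolerance known from the convex case. The proof uses neither the KL inequality nor the length of the sequence, and Proposition 4.1 shows that conditions (1) alone could not give the result.

The constants and neighborhoods depend on the problem and are not effective. We have not treated variable forward-backward steps, the Gauss-Seidel method, or merely summable errors at critical points that are not local minimizers.
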